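# A SHORT PROOF OF EQUIVALENCY, EXISTENCE AND UNIQUENESS FOR THE SAFWAT–MAGNANTI COMBINED TRANSPORTATION MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safwat and Magnanti showed that their combined model of trip generation, trip distribution, modal split and traffic assignment is equivalent to a convex program, has an equilibrium, and determines trips and travel costs uniquely. We deduce these conclusions from one elementary identity, assuming positive demand parameters $\theta,\alpha,E_i$ and continuous, nondecreasing, separable link costs. Their further hypothesis $\alpha\le E_i$ is not needed.

## 1. INTRODUCTION

A combined transportation model asks for travel decisions that are consistent with the congestion they cause. Since Beckmann, McGuire and Winsten [1956], the usual way to analyze such a model has been to identify its equilibria with the minimizers of a convex function. Safwat and Magnanti [1982, 1988] did this for a model in which trip generation depends on accessibility, destinations are chosen by a logit rule, and modes and routes satisfy Wardrop's conditions. Their main result consists of Theorems 3.1 and 4.5 of the working paper, whose 1985 revision is the text we use. Results of this kind have been proved in three main ways.

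The first is that of the working paper. It inverts the demand function, shows that the inverse has a symmetric negative definite Jacobian, forms a line integral, and solves the Kuhn–Tucker equations of the resulting program. For existence, it evaluates the line integral, estimates its growth, and excludes minimizers with a zero trip count. For uniqueness of costs, it uses a rank argument and perturbation theory.

The second applies the Kuhn–Tucker conditions directly to an explicit objective. The working paper refers to Safwat [1982], which we have not consulted, for proofs from the explicit objective. The method is standard for related models (Sheffi [1985]; Kim, Samaranayake and Wischik [2023]), and it is the simplest earlier approach known to us. It avoids the inverse demand function, but a complete proof still has several separate parts. The entropy term is not differentiable at zero, so one shows that minimizers have positive trip counts, invokes a theorem that supplies multipliers, and eliminates them. Convexity, growth and uniqueness then receive arguments of their own.

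The third draws on general theory, such as fixed point theorems (Aashtiani and Magnanti [1981]) or conjugate duality (see Fosgerau and Sørensen [2026] for route choice). It reaches other models, at the price of heavier tools.

The purpose of this paper is to replace the separate arguments by one calculation. We freeze the link costs at an arbitrary feasible point and complete a square. Up to a constant, the objective becomes a sum of four nonnegative convex terms. Three measure the violation of the generation, distribution and assignment equations, and the fourth is the error caused by freezing the costs. Convexity, equivalency, uniqueness and existence each follow in a few lines. The identity is valid when some trip counts are zero, so the boundary needs no separate treatment.

The ingredients are classical. Freezing link costs while keeping the entropy term is the partial linearization of Evans [1976], developed in general by Patriksson [1993]. This is the closest earlier idea, and our line segment argument is the usual descent argument for that method. Safwat and Brademeyer [1988] study an algorithm of this type for the present model. Our distribution term comes from Gibbs' variational formula for the log-sum and is a Kullback–Leibler divergence. The assignment term is the familiar gap function (Hearn [1982]), and the error term is a divergence in the sense of Bregman [1967]. Leurent [1997] uses a related gap as a convergence test for logit assignment. Our contribution is to combine these with the generation term in an exact identity and to derive the whole theorem from it.

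Sections 2 and 3 state the model, the program and the theorem. Section 4 gives the proof, Section 5 examines two hypotheses, and Section 6 concludes.

## 2. THE EQUILIBRIUM MODEL (STEM)

### 2.1 NOTATION AND FEASIBLE FLOWS

The data, on a finite network with links $a$, are:

- $I$, the set of origins;
- $D_i$, the nonempty set of destinations of origin $i$;
- $P_{ij}$, the nonempty finite set of paths (mode–route combinations) from $i$ to $j\in D_i$;
- $\delta_{ap}$, equal to 1 if path $p$ uses link $a$ and to 0 otherwise;
- $C_a:[0,\infty)\to\mathbb R$, the cost of link $a$ as a function of its own flow;
- $A_j\in\mathbb R$, the attractiveness of destination $j$;
- $\theta$, $\alpha$ and $E_i$, positive constants.

The variables are accessibilities $S_i$, trip counts $T_{ij}$ and path flows $H_p$. They determine the trips generated, $G_i=\alpha S_i+E_i$, and the link flows, $F_a=\sum_p\delta_{ap}H_p$. Let $X$ be the set of all $x=(S,T,H)\ge0$ such that

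$$\sum_{j\in D_i}T_{ij}=G_i\quad\text{for all } i,\qquad \sum_{p\in P_{ij}}H_p=T_{ij}\quad\text{for all } ij. \tag{2.1}$$

This set is closed and convex. It is nonempty, since we may take $S=0$ and send $E_i$ trips along one path from each origin.

### 2.2 THE EQUILIBRIUM CONDITIONS

For $x\in X$, define

$$c_p=\sum_a\delta_{ap}C_a(F_a),\qquad u_{ij}=\min_{p\in P_{ij}}c_p,$$

$$\ell_i=\ln\sum_{j\in D_i}e^{A_j-\theta u_{ij}},\qquad s_i=\max\{0,\ell_i\},\qquad q_{ij}=e^{A_j-\theta u_{ij}-\ell_i}.$$

The logit shares $q_{ij}$ are positive, and $\sum_jq_{ij}=1$. These symbols will always refer to $x$. Quantities belonging to a second point $y=(S',T',H')$ carry primes.

Call $y\in X$ a *response* to $x$ if, for all $i$, $j\in D_i$ and $p\in P_{ij}$,

$$S'_i=s_i,\qquad T'_{ij}=G'_iq_{ij},\qquad (c_p-u_{ij})H'_p=0. \tag{2.2}$$

Every $x\in X$ has a response: the first two equations determine $S'$ and $T'$, and we place each $T'_{ij}$ on a path with $c_p=u_{ij}$.

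An *equilibrium*, or solution of STEM, is a point of $X$ that is a response to itself. Safwat and Magnanti treat $u_{ij}$ as an unknown satisfying $c_p\ge u_{ij}$, with equality on used paths. The definitions agree, because $T_{ij}=G_iq_{ij}>0$ means that some path is used, which forces $u_{ij}=\min_p c_p$.

## 3. THE CONVEX PROGRAM (ECP)

The program ECP of Safwat and Magnanti minimizes $Z(x)=J(S)+\psi(T)+\phi(H)$ over $X$, where

$$J(S)=\frac1\theta\sum_i\Big[\frac\alpha2S_i^2+\alpha S_i-G_i\ln G_i\Big],$$

$$\psi(T)=\frac1\theta\sum_{ij}\big[T_{ij}\ln T_{ij}-A_jT_{ij}-T_{ij}\big],\qquad \phi(H)=\sum_a\int_0^{F_a}C_a(w)\,dw.$$

We set $0\ln0=0$, so that $\psi$ is continuous.

**THEOREM 3.1 (Equivalency, Existence, and Uniqueness).** *Let $\theta>0$, $\alpha>0$ and $E_i>0$ for all $i$, and let every $C_a$ be continuous and nondecreasing. Then:*

*(a) $Z$ is convex on $X$, and its minimizers on $X$ are exactly the equilibria.*

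*(b) All equilibria have the same $S_i$, $G_i$, $T_{ij}$, $C_a(F_a)$ and $u_{ij}$. They have the same $F_a$ on every link whose cost is strictly increasing.*

*(c) An equilibrium exists.*

Safwat and Magnanti also express equivalency through Kuhn–Tucker conditions and through a second program, ECP\*. Corollary 4.3 translates the theorem into those forms.

## 4. DERIVATION OF THE THEOREM

We assume the hypotheses of Theorem 3.1 throughout this section. For $t\ge0$ and $m>0$, put $h(t,m)=t\ln(t/m)-t+m$. For $x,y\in X$, define

$$\Delta_x(y)=\frac{\alpha}{2\theta}\sum_i\big[(S'_i-\ell_i)^2-(s_i-\ell_i)^2\big]+\frac1\theta\sum_{ij}h(T'_{ij},G'_iq_{ij})+\sum_{ij}\sum_{p\in P_{ij}}(c_p-u_{ij})H'_p,$$

$$B_x(y)=\sum_a\int_{F_a}^{F'_a}\big[C_a(w)-C_a(F_a)\big]\,dw.$$

The three sums in $\Delta_x$ correspond to the three equations in (2.2).

**PROPOSITION 4.1.** *Every summand of $\Delta_x$ and of $B_x$ is a nonnegative convex function of $y\in X$. Moreover, $\Delta_x(y)=0$ if and only if $y$ is a response to $x$.*

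**PROOF:** The unique point of $[0,\infty)$ nearest to $\ell_i$ is $s_i$. Hence the convex quadratic in the first sum is nonnegative and vanishes exactly when $S'_i=s_i$.

For the second sum, note that

$$h(t,m)=\sup_{r\in\mathbb R}\,\big[rt-m(e^r-1)\big].$$

The supremum is attained at $r=\ln(t/m)$ if $t>0$, and is approached as $r\to-\infty$ if $t=0$. As a supremum of linear functions of $(t,m)$, $h$ is convex, and its arguments in $\Delta_x$ are affine in $y$. At $r=0$ the bracket has value $0$ and slope $t-m$, so $h(t,m)>0$ for $t\ne m$. Also $h(m,m)=0$.

The terms of the third sum are linear, and they are nonnegative because $c_p\ge u_{ij}$. The terms of $B_x$ are nonnegative and convex because $C_a$ is nondecreasing. $\square$

**PROPOSITION 4.2.** *For all $x,y\in X$,*

$$\boxed{\,Z(y)-Z(x)=\Delta_x(y)-\Delta_x(x)+B_x(y).\,} \tag{4.1}$$

**PROOF:** Fix $x$, and write $\simeq$ for equality up to an additive term independent of $y$. Then

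$$\begin{aligned}
\theta\,[J(S')+\psi(T')]
&\simeq\sum_i\frac\alpha2(S'_i)^2+\sum_{ij}T'_{ij}\Big(\ln\frac{T'_{ij}}{G'_i}-A_j\Big)\\
&=\sum_i\Big[\frac\alpha2(S'_i)^2-\ell_iG'_i\Big]+\sum_{ij}T'_{ij}\ln\frac{T'_{ij}}{G'_iq_{ij}}-\theta\sum_{ij}u_{ij}T'_{ij}\\
&\simeq\frac\alpha2\sum_i(S'_i-\ell_i)^2+\sum_{ij}h(T'_{ij},G'_iq_{ij})-\theta\sum_{ij}\sum_{p\in P_{ij}}u_{ij}H'_p .
\end{aligned}$$

The first line uses $\sum_jT'_{ij}=G'_i=\alpha S'_i+E_i$. The second substitutes $A_j=\ln q_{ij}+\theta u_{ij}+\ell_i$. The third completes the square and uses (2.1) and $\sum_j(G'_iq_{ij}-T'_{ij})=0$. In addition,

$$\phi(H')\simeq B_x(y)+\sum_aC_a(F_a)F'_a=B_x(y)+\sum_pc_pH'_p.$$

Dividing the first display by $\theta$ and adding the second gives $Z(y)\simeq\Delta_x(y)+B_x(y)$. Setting $y=x$ identifies the constant, since $B_x(x)=0$. $\square$

**PROOF OF THEOREM 3.1:** By Proposition 4.1, $x$ is an equilibrium exactly when $\Delta_x(x)=0$.

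*Equivalency:* For fixed $x$, the right side of (4.1) is convex in $y$, so $Z$ is convex on $X$. If $x$ is an equilibrium, that side is nonnegative, so $x$ is a minimizer.

Conversely, let $x$ be a minimizer and let $y$ be a response to $x$. Put $x_t=(1-t)x+ty$ for $0<t\le1$. Convexity and $\Delta_x(y)=0$ give $\Delta_x(x_t)\le(1-t)\Delta_x(x)$. Thus (4.1) yields

$$0\le Z(x_t)-Z(x)\le-t\,\Delta_x(x)+B_x(x_t).$$

As $t\to0$, each integral in $B_x(x_t)$ is over an interval of length $O(t)$, on which the integrand tends uniformly to zero by continuity of $C_a$. Hence $\Delta_x(x)\le B_x(x_t)/t\to0$, and $x$ is an equilibrium.

*Uniqueness:* Let $x$ and $y$ be equilibria. Both are minimizers, so (4.1) gives $\Delta_x(y)=B_x(y)=0$. Since $\Delta_x(y)=0$, both $y$ and $x$ are responses to $x$, so $S'=S$, $G'=G$ and $T'=T$. Since $B_x(y)=0$, each of its integrals vanishes. The integrands are continuous and of one sign, so $C_a(F'_a)=C_a(F_a)$. Therefore $u'=u$, and $F'_a=F_a$ whenever $C_a$ is strictly increasing.

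*Existence:* Fix any $x\in X$. If $y\in X$ and $Z(y)\le Z(x)$, then (4.1) gives $\Delta_x(y)\le\Delta_x(x)$. The quadratic summands of $\Delta_x$ then bound $S'$, and $0\le H'_p\le T'_{ij}\le\alpha S'_i+E_i$ bounds the other variables. The continuous function $Z$ therefore has a nonempty compact sublevel set in $X$, and so has a minimizer. By (a), this minimizer is an equilibrium. $\square$

It remains to restate the result in terms of multipliers. The program ECP\* has variables $T>0$ and $H\ge0$, subject to $\sum_{p\in P_{ij}}H_p=T_{ij}$ and $G_i:=\sum_jT_{ij}\ge E_i$. Its objective is $\phi(H)$ minus the line integral, from $0$ to $T$, of the field

$$U_{ij}(T)=\frac1\theta\Big[A_j-\ln\frac{T_{ij}}{G_i}-S_i\Big],\qquad\text{where } S_i=\frac{G_i-E_i}{\alpha}.$$

The lower endpoint is understood as a limit. A *Kuhn–Tucker point* of either program is a feasible point with $T>0$, so that the derivatives exist, together with multipliers satisfying the Kuhn–Tucker conditions.

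**COROLLARY 4.3.** *Under the hypotheses of Theorem 3.1, ECP and ECP\* have the same minimizers, and the Kuhn–Tucker points of either program correspond one-to-one with the equilibria.*

**PROOF:** After substituting $S_i=(G_i-E_i)/\alpha$, the function $J+\psi$ has gradient $-U$ on $T>0$ and a finite limit at $T=0$. Thus ECP\* is ECP restricted to $T>0$, with $S$ eliminated and a constant added. By the theorem, ECP has minimizers and all of them have $T>0$. This proves the first claim.

The Kuhn–Tucker conditions of ECP\*, with multipliers $v_{ij}$ and $\lambda_i$, are

$$c_p\ge v_{ij},\quad (c_p-v_{ij})H_p=0,\quad \lambda_i\ge0,\quad\lambda_iS_i=0,\quad v_{ij}-\lambda_i=U_{ij}(T). \tag{4.2}$$

Those of ECP are the same, with $\alpha\lambda_i$ as the multiplier of $S_i\ge0$ and one further equation. That equation merely sets the multiplier of $\sum_jT_{ij}=\alpha S_i+E_i$ equal to $(S_i-\ln G_i)/\theta-\lambda_i$.

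A Kuhn–Tucker point of a convex program is a minimizer, hence an equilibrium. Conversely, at an equilibrium $U_{ij}(T)=u_{ij}-(s_i-\ell_i)/\theta$, so $v_{ij}=u_{ij}$ and $\lambda_i=(s_i-\ell_i)/\theta$ satisfy (4.2). No other multipliers do: since $T_{ij}>0$, the first two conditions force $v_{ij}=u_{ij}$, and the last then fixes $\lambda_i$. $\square$

## 5. SPECIAL AND EXCLUDED CASES

Safwat and Magnanti assume $0<\alpha\le E_i$, which is a special case of Theorem 3.1. Since

$$\frac{\partial^2J}{\partial S_i^2}=\frac\alpha\theta\Big(1-\frac{\alpha}{\alpha S_i+E_i}\Big),$$

their assumption says exactly that $J$ by itself is convex for $S\ge0$. As $\psi$ and $\phi$ are convex, $Z$ is then convex on the entire nonnegative orthant. On $X$ the assumption is unnecessary, because the concave term $-G_i\ln G_i$ is absorbed into the jointly convex function $h$.

Continuity of the link costs is assumed in their Section 2.5 and Theorem 3.1, although their Theorem 4.5 does not repeat it. It cannot be omitted. Take one origin joined to one destination by one link, with $\theta=\alpha=E_i=1$ and $A_j=2$. Let $C(F)=0$ for $F<2$ and $C(F)=2$ for $F\ge2$. An equilibrium requires

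$$F=1+\max\{0,\,2-C(F)\}.$$

The right side is $3$ when $F<2$ and $1$ when $F\ge2$, so there is no equilibrium.

## 6. SUMMARY AND CONCLUSIONS

For positive $\theta,\alpha,E_i$ and continuous nondecreasing link costs, identity (4.1) yields the full equivalency, existence and uniqueness theorem of Safwat and Magnanti, without the restriction $\alpha\le E_i$. Beyond elementary calculus and convexity, the proof uses only the attainment of a minimum on a compact set.

Compared with the original proof, it omits the inversion of demand, the Jacobian analysis, the evaluation of the line integral and the perturbation theory. Compared with a direct Kuhn–Tucker proof, it omits the preliminary proof that trip counts are positive, the theorem on existence of multipliers and the elimination of those multipliers. Convexity, growth and uniqueness are all read from the same identity. Multipliers appear only in Corollary 4.3, whose statement mentions them, and there they are given explicitly.
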